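\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathbf{Y}_{1:n}}

\title{A short proof of consistency for Bayesian detection of abnormal segments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the two consistency theorems of Bardwell and Fearnhead for detecting abnormal segments in a growing number of time series. When there are no abnormal segments, we compare the posterior with a rule that thresholds sample means. The result then follows from Chebyshev's inequality, with no analysis of the likelihood. At an abnormal position, it is enough to bound one negative moment of a Bayes factor. Both arguments give rates of convergence, and the first weakens the original condition on the assumed proportion of affected series to one that is necessary and sufficient.
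\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the detection of segments of time during which a small proportion of $d$ time series have a shifted mean. \citet{BF} developed a Bayesian method for this problem, BARD, motivated by the search for rare copy number variants \citep{Jeng}. Their main theoretical result has two parts, their Theorems 4.1 and 4.2, both for $d\to\infty$. If the data contain no abnormal segment, the posterior probability that there is one vanishes. If a position is abnormal, so does the posterior probability that it is normal, even when the proportion of affected series is somewhat mis-specified. Our numbering and comments refer to their 2014 preprint; we have not compared the proofs that accompany the journal version.

Most of the original proof is spent on the first part. It bounds central moments of every even order for a log-likelihood ratio, derives tail bounds, and applies them on an increasingly fine grid of values of the mean. A bound on a second derivative then controls the gaps in the grid. The second part estimates both the expectation and the variance of an integrated log-likelihood ratio. We know of no other proof of these theorems. The later consistency results of \citet{Fisch} concern a different, penalised cost, estimator.

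We avoid all of this work for the first part by using the fact that the posterior probability of an event predicts its indicator at least as well, in mean square, as any test does. The principle is classical. Our argument is a finite-sample form of that of \citet{Doob}, for which see also \citet{Miller}, applied at an atom of the prior. The use of tests to control a posterior goes back to \citet{Schwartz}, and consistency for point null hypotheses is treated by \citet{DassLee} and reviewed by \citet{ChibKuffner}.

For the second part we keep two ideas of \citet{BF}: inserting an abnormal segment of length one, and applying Jensen's inequality on a subset of the prior's support. We replace their expectation and variance estimates by a single bound on a small negative power of the likelihood ratio. This is the method of \citet{Chernoff}, and small powers are used for mis-specified models by \citet{KvdV}. The new proof also bypasses two gaps in the original. Its Lemma B.1 uses $\log(1+x)>x-x^2/2$ where $x$ can be negative, in which case the inequality is reversed. Its Lemma B.2 requires the left-hand side of \eqref{eq:cond} below to have a positive limit, which is impossible when the proportions tend to zero.

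Section \ref{sec:model} sets out the model and Section \ref{sec:asymp} proves the two theorems, with one Taylor expansion deferred to the appendix. We close with a discussion of the hypotheses.

\section{The Model}
\label{sec:model}

We observe $\Y=(Y_{t,k})$ at positions $t=1,\ldots,n$ of series $k=1,\ldots,d$. The length $n$ is fixed. We write $\Pr$ and $\E$ for probability and expectation under the fitted Bayesian model, and $\E_0$ for expectation under the true distribution of the data.

\subsection{Hidden State Model}

A segmentation $x$ divides $\{1,\ldots,n\}$ into intervals, each labelled normal or abnormal, with no two normal intervals adjacent. Let $B_t\in\{N,A\}$ be the label at position $t$, and let $\mathcal{E}$ be the event that every position is normal. If $t$ is normal in $x$, let $x^t$ be the segmentation obtained by making $\{t\}$ an abnormal segment, with the rest of the segment that contained it remaining normal.

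The prior on segmentations does not depend on $d$. All we use about it is that
\begin{equation}
\label{eq:pos}
\Pr(\mathcal{E})>0, \qquad\text{and}\qquad \Pr(x^t)>0 \text{ whenever $\Pr(x)>0$ and $t$ is normal in $x$.}
\end{equation}
Theorem \ref{thm:1} needs only the first condition, and Theorem \ref{thm:2} only the second, at the position in question. Both are implicit in \citet{BF}, where they make the prior odds, called $K$, finite in the first proof and non-zero in the second. They hold for the renewal prior of that paper whenever all segment lengths are possible and an abnormal segment can be followed by one of either type.

\subsection{Likelihood model}

In the fitted model, segments are independent given $x$. Observations in a normal segment are independent $N(0,1)$. Each abnormal segment draws a mean $\mu$ from a prior $\Pi$ with density $\pi$, and affects each series independently with probability $p_d$. Given these choices its observations are independent, $N(\mu,1)$ for affected series and $N(0,1)$ for the others. The prior $\Pi$ is supported on $a\le|\mu|\le b$, where $0<a<b<\infty$, and gives positive probability to each sign.

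The true distribution has the same form, except that the segmentation and the non-zero means are fixed, and each series is affected with probability $\alpha_d$, which may differ from $p_d$.

\section{Asymptotic Consistency}
\label{sec:asymp}

We begin with data that have no abnormal segment. Theorem 4.1 of \citet{BF} assumes $1/p_d=O(d^{1/2-\epsilon})$ for some $\epsilon>0$. This implies $dp_d^2\to\infty$, so their result is contained in the following.

\begin{theorem}
\label{thm:1}
If every position is truly normal, then
\[
\E_0\Pr(\mathcal{E}^c\mid\Y)\le\frac{4n(1+b^2)}{a^2\Pr(\mathcal{E})\,dp_d^2}.
\]
In particular, $\Pr(\mathcal{E}^c\mid\Y)\to0$ in probability whenever $dp_d^2\to\infty$.
\end{theorem}

\begin{proof}
We work under the fitted model. Let $I$ be the indicator of $\mathcal{E}^c$, and put $q=\E(I\mid\Y)=\Pr(\mathcal{E}^c\mid\Y)$. The true distribution of the data is their fitted distribution given $\mathcal{E}$. As conditional expectation minimises mean square error, any statistic $T$ satisfies
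\begin{equation}
\label{eq:mse}
\Pr(\mathcal{E})\,\E_0 q=\E[q(1-I)]=\E[q(1-q)]=\E[(I-q)^2]\le\E[(I-T)^2].
\end{equation}

Let $\bar Y_t=d^{-1}\sum_kY_{t,k}$, and take $T$ to be the indicator that $\max_t|\bar Y_t|\ge ap_d/2$. Write $\mu_t$ for the mean attached to the segment containing $t$, so that $\mu_t=0$ at normal positions and $a\le|\mu_t|\le b$ at abnormal ones. Then $T\ne I$ implies $|\bar Y_t-p_d\mu_t|\ge ap_d/2$ for some $t$. Given the segmentation and the means, $\bar Y_t$ has expectation $p_d\mu_t$ and variance $\{1+p_d(1-p_d)\mu_t^2\}/d\le(1+b^2)/d$. Chebyshev's inequality at each of the $n$ positions gives
\[
\E[(I-T)^2]=\Pr(T\ne I)\le\frac{4n(1+b^2)}{a^2dp_d^2},
\]
and the result follows from \eqref{eq:mse}.
\end{proof}

We turn to an abnormal position, with true mean $\mu_0\neq0$, and define
\[
u(\mu)=e^{\mu\mu_0}-1,\qquad v(\mu)=e^{\mu^2}-1.
\]
The next result is Theorem 4.2 of \citet{BF}, with a rate added. Their setting is that of rare segments: $\alpha_d$ decays with $d$, and their Lemma B.2 assumes $p_d=o(1)$. We make this explicit in case (ii), and show in Section \ref{sec:disc} that the statement is false without it.

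\begin{theorem}
\label{thm:2}
Let position $t$ lie in a true abnormal segment with mean $\mu_0$. Suppose that $dp_d^2\to\infty$ and that one of the following holds:
\begin{itemize}
\item[(i)] $p_d=o(\alpha_d)$;
\item[(ii)] $\alpha_d\to0$ or $p_d\to0$, and there is a set $\mathcal{A}$ with $\Pi(\mathcal{A})>0$ such that each $\mu\in\mathcal{A}$ satisfies, for all large $d$,
\begin{equation}
\label{eq:cond}
\alpha_du(\mu)-\frac{p_d}{2}v(\mu)>0.
\end{equation}
\end{itemize}
Then $\E_0\Pr(B_t=N\mid\Y)=O(e^{-c\,dp_d\alpha_d})$ for some $c>0$, and $\Pr(B_t=N\mid\Y)\to0$ in probability.
\end{theorem}

\begin{proof}
The likelihood of a normal segment factorises over positions. So replacing $x$ by $x^t$ multiplies the marginal likelihood by
\[
R=\int L(\mu)\pi(\mu)\,\mathrm{d}\mu,\qquad
L(\mu)=\prod_{k=1}^d\left(1-p_d+p_de^{\mu Y_{t,k}-\mu^2/2}\right).
\]
Since $\Pr(x^t\mid\Y)\le1$, we have $\Pr(x\mid\Y)\le\Pr(x)/\{\Pr(x^t)R\}$. Summing over the finitely many $x$ of positive prior probability in which $t$ is normal gives
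\begin{equation}
\label{eq:reduce}
\Pr(B_t=N\mid\Y)\le\min(1,K/R)\le(K/R)^\theta
\end{equation}
for a constant $K$ and every $\theta\in(0,1]$.

We now choose $\theta$. Let $\rho=\limsup_d p_d/\alpha_d$ and $h=u-\rho v/2$. In case (i), $\rho=0$ and $h(\mu)>0$ when $\mu$ has the sign of $\mu_0$. In case (ii), \eqref{eq:cond} gives $\rho\le2u(\mu)/v(\mu)$ for each $\mu\in\mathcal{A}$. Thus in both cases $\rho<\infty$, $p_d\to0$, and $\Pi(h\ge0)>0$. The function $h$ is analytic with $h'(0)=\mu_0\ne0$, so it has at most countably many zeros. As $\Pi$ has a density, $\Pi(h>0)>0$. Hence we can fix $\theta\in(0,1]$ so small that
\[
D=\left\{\mu\in[-b,b]:\ u(\mu)-\tfrac12(1+\theta)\rho\,v(\mu)\ge2\theta\right\}
\]
has $\Pi(D)>0$, because these sets increase to $\{h>0\}\cap[-b,b]$ as $\theta\downarrow0$.

Apply Lemma \ref{lem}, with $p=p_d$ and $\alpha=\alpha_d$, to each of the $d$ independent factors of $L(\mu)$. We have $p_d\to0$, $p_d/\alpha_d\le\rho+o(1)$ and $0\le v\le e^{b^2}$ on $D$. So the expression in braces in \eqref{eq:lem} is at least $2\theta-o(1)$, uniformly on $D$. For all large $d$ and all $\mu\in D$ it follows that
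\[
\E_0[L(\mu)^{-\theta}]\le(1-\theta^2p_d\alpha_d)^d\le e^{-\theta^2dp_d\alpha_d}.
\]
Let $\Pi_D$ be the prior conditioned on $D$, so that $R\ge\Pi(D)\int L\,\mathrm{d}\Pi_D$. Jensen's inequality for the convex function $z^{-\theta}$ gives
\[
\E_0[R^{-\theta}]\le\Pi(D)^{-\theta}\int\E_0[L(\mu)^{-\theta}]\,\Pi_D(\mathrm{d}\mu)\le\Pi(D)^{-\theta}e^{-\theta^2dp_d\alpha_d}.
\]
With \eqref{eq:reduce} this is the stated rate, for $c=\theta^2$. Finally, $dp_d\alpha_d\to\infty$ because $dp_d^2\to\infty$ and $\rho<\infty$.
\end{proof}

\section{Discussion}
\label{sec:disc}

We have obtained both consistency theorems from elementary moment inequalities. We end with three comments on the hypotheses, none of which is needed for the proofs.

First, the condition $dp_d^2\to\infty$ in Theorem \ref{thm:1} is necessary, provided $\Pr(\mathcal{E})<1$. Given abnormal segments with lengths $\ell_j$ and means $\mu_j$, the fitted likelihood ratio against $\mathcal{E}$ has, under $\mathcal{E}$, expectation one and second moment
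\[
\prod_j\left\{1+p_d^2\left(e^{\ell_j\mu_j^2}-1\right)\right\}^d\le M_d:=\exp\left(ne^{nb^2}dp_d^2\right).
\]
The Bayes factor $\Lambda$ for $\mathcal{E}^c$ against $\mathcal{E}$ is an average of such ratios, so $\E_0\Lambda=1$ and $\E_0\Lambda^2\le M_d$. The event $\Lambda>1/2$ contributes at least $1/2$ to $\E_0\Lambda$, so by the Cauchy--Schwarz inequality it has probability at least $1/(4M_d)$. Consistency therefore fails along any subsequence on which $dp_d^2$ is bounded.

Second, case (ii) of Theorem \ref{thm:2} does not extend beyond rare segments. Take $n=1$, with both labels having positive prior probability. Let $p_d=1/2$, $\alpha_d\downarrow10^{-6}$ and $\mu_0=40$, and let $\Pi$ be uniform on $1/2\le|\mu|\le1$. Then \eqref{eq:cond} holds on $[1/2,1]$. Let $m_1$ and $m_2$ be the first two sample moments of the data. The inequality $\log\{(1+e^z)/2\}\le z/2+z^2/8$ gives, throughout the support of $\Pi$,
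\begin{align*}
\frac1d\log L(\mu)&\le-\frac{\mu^2}{8}+\frac{\mu^4}{32}+\left(\frac\mu2-\frac{\mu^3}{8}\right)m_1+\frac{\mu^2}{8}(m_2-1)\\
&\le-\frac{3}{128}+\frac{|m_1|}{2}+\frac{|m_2-1|}{8}.
\end{align*}
In probability, $m_1\to4\times10^{-5}$ and $m_2-1\to1.6\times10^{-3}$, so this bound has a negative limit. Hence $R\to0$, and the posterior probability that the abnormal position is normal tends to one.

Third, some condition such as \eqref{eq:pos} is unavoidable. A prior with $\Pr(\mathcal{E})=0$ can never report the absence of abnormal segments. Likewise, a prior that forbids two consecutive abnormal positions cannot recover both positions of an abnormal segment of length two.

\appendix
\section{Lemma for Proof of Theorem \ref{thm:2}}

\begin{lemma}[Negative moment bound]
\label{lem}
Let $\alpha,\theta\in(0,1]$, $p\in(0,1)$ and $|\mu|\le b$, and put $C=1+e^{b^2+2b|\mu_0|}$. If $Y$ has true distribution $(1-\alpha)N(0,1)+\alpha N(\mu_0,1)$, then
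\begin{equation}
\label{eq:lem}
\E_0\left[\left(1-p+pe^{\mu Y-\mu^2/2}\right)^{-\theta}\right]
\le1-\theta p\alpha\left\{u(\mu)-\frac{1+\theta}{2(1-p)^3}\left(\frac p\alpha v(\mu)+Cp\right)\right\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $W=e^{\mu Y-\mu^2/2}-1$. The Gaussian moment generating function gives
\[
\E_0W=\alpha u(\mu),\qquad
\E_0W^2=(1-\alpha)v(\mu)+\alpha\left(e^{\mu^2+2\mu\mu_0}-2e^{\mu\mu_0}+1\right)\le v(\mu)+C\alpha.
\]
For $z\ge-p$, the second derivative of $(1+z)^{-\theta}$ is at most $\theta(1+\theta)(1-p)^{-3}$. As $pW\ge-p$, Taylor's theorem gives
\[
(1+pW)^{-\theta}\le1-\theta pW+\frac{\theta(1+\theta)}{2(1-p)^3}p^2W^2.
\]
Taking expectations proves \eqref{eq:lem}.
\end{proof}

\end{document}
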